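# On the number of equilibria in markets with quadratic objectives

Claude

*Autonomous unpublished manuscript*

**Abstract:** The paper concerns markets with $n\ge2$ goods and $m\ge2$ traders who have fixed budgets and strictly convex quadratic objectives. The maximal number of regular interior equilibria is shown to be the Delannoy number $N(m,n)=\sum_k2^k\binom{m-1}{k}\binom{n-1}{k}$. It is attained with separable objectives and equal budgets. For generic separable data the equations of interior equilibrium have the full symmetric Galois group, so they are solvable by radicals only when $m=n=2$. If boundary equilibria are counted too, and objectives need not be separable, the logarithm of the maximal number of isolated equilibria is of order $n(\min\{m,n\}+\log m)$.

**Keywords:** economic equilibrium, quadratic objectives, multiplicity, Delannoy numbers, Galois group.

## 1. Introduction

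Consider $m$ traders, each minimizing a strictly convex quadratic function over the nonnegative bundles of $n$ goods that a fixed budget can buy. Prices are sought at which demand does not exceed supply and every good in excess supply is free. Naniewicz (2002) proved that such prices exist and set out to find them explicitly. For two traders, two goods and separable objectives he reduced the problem, case by case, to equations of degree at most three.

The underlying variational inequality is not monotone, and it may have several solutions. We determine how many there can be, and whether explicit formulas survive in larger markets. Put

$$N(m,n)=\sum_{k\ge0}2^k\binom{m-1}{k}\binom{n-1}{k}.\tag{1}$$

Thus $N(2,n)=2n-1$, $N(3,3)=13$ and $N(5,5)=321$. A solution is called interior if all prices and all bundles are positive and no trader is satiated. For $m,n\ge2$ we prove the following.

1. A market has at most $N(m,n)$ regular interior solutions. For almost every supply vector, all interior solutions are regular.

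2. The bound is attained. More precisely, each odd number up to $N(m,n)$ is the total number of solutions of a separable market with equal budgets whose solutions are all regular and interior.

3. For a dense set of separable markets with rational data, the ratio $p_2/p_1$ of prices at any interior solution has degree $N(m,n)$ and full symmetric Galois group. It is not expressible by radicals unless $m=n=2$.

4. The maximal number of all isolated solutions, interior or not, is $\exp\Theta\big(n(\min\{m,n\}+\log m)\big)$. The lower bound uses nonseparable objectives and free goods. In particular, two traders can have exponentially many solutions, although at most $2n-1$ are regular and interior.

Section 2 states the problem. Points 1 and 2 are proved in Sections 3 and 4 (Theorem 1), point 3 in Section 5 (Theorem 2), and point 4 in Section 6 (Theorem 3). Section 7 contains examples. The main tool is Lemma 3, which describes how the solutions split when one suitably scaled trader enters the market.

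Equilibria are generically finite in number (Debreu, 1970), but no bound holds for unrestricted preferences (Mas-Colell, 1977), or even for general mean-variance preferences (Bottazzi, Hens and Löffler, 1998). Kubler and Schmedders (2010) and Li and Wang (2014) count equilibria in given semi-algebraic families by computer algebra. Quadratic economies with two traders, two goods and three equilibria appear in Li and Wang (2014) and Toda and Walsh (2017); see also the survey by Toda and Walsh (2024). For the division of bads under linear preferences, Bogomolnaia et al. (2017) found the maxima $2n-1$ and $2m-1$ for two agents and two items, respectively. Loi and Matta (2026) study permutations of equilibria along real loops of endowments, whereas our loops are complex. I know of no earlier sharp count for quadratic markets of arbitrary size.

The model for points 1 and 2 is the theorem of McKelvey and McLennan (1997) on totally mixed Nash equilibria, where a multihomogeneous Bézout bound is also shown to be attained. Producing real solutions by separating scales is familiar from Viro's method (see Sturmfels, 2002). Section 5 follows the scheme of Harris (1979).

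## 2. Statement of the problem

We write $\langle x,y\rangle=\sum_ix_iy_i$, also for complex vectors, $\mathbf 1=[1,\dots,1]$ and $\sigma(x)=\langle\mathbf 1,x\rangle$. Inequalities between vectors are coordinatewise.

A *market* consists of a supply $S>0$ in $\mathbb R^n$, budgets $B_j>0$, and objectives

$$V_j(x)=\tfrac12\langle C_jx,x\rangle-\langle D_j,x\rangle,\qquad j=1,\dots,m,$$

where $C_j$ is symmetric positive definite and $D_j\in\mathbb R^n_+$. Additive constants in $V_j$ are ignored. The market is *separable* if all $C_j$ are diagonal.

For $\pi=[p_1,\dots,p_n]\in\mathbb R^n_+$, let $x_j(\pi)$ be the minimizer of $V_j$ on $\{x\in\mathbb R^n_+:\langle\pi,x\rangle\le B_j\}$. It lies in the compact set $\{V_j\le V_j(0)\}$ and is continuous in $\pi$. Put $x(\pi)=\sum_jx_j(\pi)$.

**Problem (P):** Find $\pi\in\mathbb R^n_+$ such that

$$x(\pi)\le S,\qquad\langle\pi,S-x(\pi)\rangle=0.$$

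This is problem (70)–(71) of Naniewicz (2002). Set

$$Q_j=C_j^{-1},\qquad b_j=Q_jD_j,\qquad q_j(\pi)=\langle Q_j\pi,\pi\rangle,$$

so that $b_j$ is the unconstrained minimizer of $V_j$. Let $O$ be the open set of $\pi>0$ such that $x_j(\pi)>0$ and $x_j(\pi)\ne b_j$ for every $j$. On $O$ all budgets are exhausted, and the Kuhn–Tucker conditions give

$$x_j(\pi)=b_j-\alpha_jQ_j\pi,\qquad\alpha_j=\frac{\langle b_j,\pi\rangle-B_j}{q_j(\pi)}>0.\tag{2}$$

A solution is *interior* if it belongs to $O$. An interior solution is *regular* if the Jacobian $x'(\pi)$ is nonsingular. Regular interior solutions persist under small changes of the data. Since interior solutions are the preimages of $S$ under the smooth map $x|_O$, Sard's theorem shows that they are all regular for almost every $S$.

From (1) we get $\sum_{n\ge1}N(m,n)z^{n-1}=(1+z)^{m-1}(1-z)^{-m}$, and hence

$$N(1,n)=1,\qquad N(m+1,n)=N(m,n)+2\sum_{k=1}^{n-1}N(m,k).\tag{3}$$

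## 3. Interior solutions

Let $B=\sum_jB_j$ and $e_j=b_j-(B_j/B)S$. Define

$$Z(\pi)=\sum_{j=1}^m\Big(e_j-\frac{\langle e_j,\pi\rangle}{q_j(\pi)}Q_j\pi\Big).\tag{4}$$

This formula makes sense for arbitrary complex vectors $e_j$ and complex symmetric matrices $Q_j$, at every $\pi\in\mathbb C^n$ with $\prod_jq_j(\pi)\ne0$. It is homogeneous of degree zero. A *root* is a point $[\pi]$ of the complex projective space $\mathbb P^{n-1}$ at which $Z$ is defined and vanishes. It is *simple* if $\operatorname{Ker}Z'(\pi)=\mathbb C\pi$. As $\langle\pi,Z(\pi)\rangle\equiv0$, one of the $n$ equations is locally redundant. Simple roots are therefore isolated and persist under perturbation.

**LEMMA 1** *Distinct interior solutions determine distinct roots. An interior solution is regular if and only if its root is simple.*

*Proof.* On $O$ we have $\langle\pi,x(\pi)\rangle=B$, so interior solutions lie on the hyperplane $H=\{\langle S,\pi\rangle=B\}$. By (2), $x-S=Z$ on $O\cap H$. This gives the first assertion. It also shows that the root is simple exactly when $x'(\pi)$ is injective on $S^\perp$. Finally, differentiating $\langle\pi,x(\pi)\rangle=B$ at a solution shows that $x'(\pi)v=0$ implies $\langle S,v\rangle=0$. ∎

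We use Bézout's theorem in the following form (Fulton, 1998, Section 12.2). Suppose that $m+n-2$ bihomogeneous equations on $\mathbb P^{m-1}\times\mathbb P^{n-1}$ have bidegrees $(d_\nu,d'_\nu)$, with all entries positive. Then the number of irreducible components of their solution set, of whatever dimension, is at most the coefficient of $u^{m-1}v^{n-1}$ in $\prod_\nu(d_\nu u+d'_\nu v)$.

**PROPOSITION 1** *The map $Z$ has at most $N(m,n)$ simple roots. If it has that many and $\sum_je_j\ne0$, then it has no other roots.*

*Proof.* Put $\lambda=\sum_je_j$. Since simple roots persist, we may assume $\lambda\ne0$ in the first assertion too. Choose a linear form $\ell$ with $\ell(\lambda)=1$, and set $\tau=\ell\big(\sum_j\alpha_jQ_j\pi\big)$. For $([\alpha],[\pi])\in\mathbb P^{m-1}\times\mathbb P^{n-1}$ consider

$$\sum_{j=1}^m\alpha_jQ_j\pi-\tau\lambda=0,\qquad\alpha_jq_j(\pi)-\tau\langle e_j,\pi\rangle=0\quad(j<m).\tag{5}$$

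The first expression takes values in $\operatorname{Ker}\ell$, so it gives $n-1$ equations of bidegree $(1,1)$. The other $m-1$ equations have bidegree $(1,2)$. The coefficient of $u^{m-1}v^{n-1}$ in $(u+v)^{n-1}(u+2v)^{m-1}$ is $N(m,n)$.

Pairing the first equation with $\pi$ and subtracting the others yields the missing equation for $j=m$. Where $\tau\prod_jq_j\ne0$, normalize $\alpha$ by $\tau=1$. Then (5) says that $\alpha_j=\langle e_j,\pi\rangle/q_j(\pi)$ for all $j$ and that $Z(\pi)=0$. The set of roots is thus isomorphic to a Zariski open subset of the solution set of (5), and has at most $N(m,n)$ irreducible components. Each simple root is one of them. ∎

## 4. Markets attaining the bound

Take weights $\theta_j>0$ with sum $\Theta$ and coefficients $a_{ji}$, and let

$$e_j=\theta_j\mathbf 1,\qquad Q_j=\operatorname{diag}(a_{j1},\dots,a_{jn}),\qquad L_i(p)=\sum_j\frac{\theta_ja_{ji}}{q_j(p)}.$$

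For $1\le k\le n$, regard $\mathbb C^k$ as the span of the first $k$ coordinate vectors and consider

$$p_iL_i(p)=1,\qquad i=1,\dots,k,\qquad p\in\mathbb C^k.\tag{$\Sigma_k$}$$

Here $Z(p)=\Theta\mathbf 1-\sigma(p)F(p)$, where $F_i(p)=p_iL_i(p)$. Since $\langle p,F(p)\rangle=\Theta$, the solutions of $(\Sigma_n)$ are exactly the roots of $Z$ normalized by $\sigma(p)=\Theta$. At such a solution $F'(p)p=-\mathbf 1$ by homogeneity, so

$$Z'(p)v=-F'(p)\big(\Theta v-\sigma(v)p\big).$$

A nonsingular solution of $(\Sigma_n)$ therefore gives a simple root. Multiplying all weights by a positive constant multiplies the solutions by the same constant.

**LEMMA 2** *Let $a_{ji}>0$ and $\Theta=1$. The solutions of (P) for the market*

$$V_j(x)=\sum_{i=1}^n\frac{(x_i-1-\theta_j)^2}{2a_{ji}},\qquad B_j=1,\qquad S=m\mathbf 1\tag{6}$$

*are exactly the real solutions of $(\Sigma_n)$. All of them are interior.*

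*Proof.* Let $\pi$ solve (P). The Kuhn–Tucker conditions give

$$x_{ji}=\max\{0,\,1+\theta_j-\alpha_ja_{ji}p_i\},\qquad\alpha_j\ge0.$$

If $p_i=0$, the demand for good $i$ is $m+1$, which is impossible. Hence $\pi>0$ and $\sum_jx_{ji}=m$. The nonnegative numbers $1+\theta_j-x_{ji}$ then sum over $j$ to $1$, so $x_{ji}\ge\theta_j>0$.

Trader $j$ spends $\min\{1,(1+\theta_j)\sigma(\pi)\}$, and total spending is $m\sigma(\pi)$. This forces $\sigma(\pi)=1$. No trader can afford $b_j$, so $\pi$ is interior and, by Lemma 1, solves $(\Sigma_n)$.

Conversely, a real solution $p$ of $(\Sigma_n)$ is positive, because $L_i(p)>0$. With $\alpha_j=\theta_j/q_j(p)$ we have $\sum_j\alpha_ja_{ji}p_i=1$. The bundles $b_j-\alpha_jQ_jp$ are thus positive and sum to $S$. Each costs $1$ and satisfies the Kuhn–Tucker conditions. ∎

Now add a trader with weight and coefficients

$$\theta_{m+1}=\varepsilon,\qquad a_{m+1,i}=c_i\varepsilon^{-2i},\tag{7}$$

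where $\varepsilon>0$ and $c_1,\dots,c_n$ are nonzero complex numbers. Denote the enlarged system by $(\Sigma_n^\varepsilon)$. To a solution $p$ of the old system $(\Sigma_k)$ attach the polynomial

$$P_{k,p}(\beta)=\begin{cases}c_kp_k^2\beta^2-\beta+1/c_{k+1}&\text{if }k<n,\\ c_np_n^2\beta-1&\text{if }k=n.\end{cases}\tag{8}$$

**LEMMA 3** *Let $p$ be a nonsingular solution of $(\Sigma_k)$ and $\beta$ a simple zero of $P_{k,p}$. For small $\varepsilon$ the system $(\Sigma_n^\varepsilon)$ has a nonsingular solution $\pi$ with*

$$\pi_i=p_i+O(\varepsilon)\quad(i\le k),\qquad\pi_i=\varepsilon^{2(i-k)-1}\Big(\frac1{\beta c_i}+O(\varepsilon)\Big)\quad(i>k).\tag{9}$$

*It depends continuously on $(c,\beta)$, and the assertion is uniform on compact sets of such pairs. Different triples $(k,p,\beta)$ give different solutions. For real data, the solution is real exactly when $p$ and $\beta$ are real.*

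*Proof.* Keep $L_i$ for the sums over the old traders, and introduce the unknown $\alpha=\varepsilon/q_{m+1}(\pi)$. This does not affect nonsingularity, and the system becomes

$$\pi_iL_i(\pi)+\alpha c_i\varepsilon^{-2i}\pi_i=1,\qquad\alpha\sum_ic_i\varepsilon^{-2i}\pi_i^2=\varepsilon.$$

Substitute $\alpha=\varepsilon^{2k+1}\gamma$, $\pi_i=t_i$ for $i\le k$, and $\pi_i=\varepsilon^{2(i-k)-1}t_i$ for $i>k$. We obtain

$$\begin{aligned}
&t_iL_i(\pi)+\varepsilon^{2(k-i)+1}\gamma c_it_i=1&&(i\le k),\\
&\varepsilon^{2(i-k)-1}t_iL_i(\pi)+\gamma c_it_i=1&&(i>k),\\
&\gamma\sum_{i\le k}\varepsilon^{2(k-i)}c_it_i^2+\gamma\sum_{i>k}\varepsilon^{2(i-k-1)}c_it_i^2=1.
\end{aligned}$$

These equations are holomorphic near $\varepsilon=0$, $(t_1,\dots,t_k)=p$. At $\varepsilon=0$ the first group is $(\Sigma_k)$ and the second is $t_i=1/(\gamma c_i)$. The last equation then reads

$$\gamma c_kp_k^2+\frac1{\gamma c_{k+1}}=1,$$

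without the second term when $k=n$. This is $P_{k,p}(\gamma)=0$.

Each of these three successive eliminations is nonsingular at $(p,\beta)$. The implicit function theorem gives the solution, the expansion (9), and the continuity and uniformity. The triple can be read off from (9), which proves distinctness and shows that a nonreal triple gives a nonreal solution. A real triple gives a real solution by local uniqueness. ∎

Call the data $(\theta,a)$ *complete* if $(\Sigma_k)$ has $N(m,k)$ nonsingular complex solutions for every $k\le n$. By Proposition 1 it then has no other solutions. Suppose the data are complete and

$$4c_kp_k^2\ne c_{k+1}\quad\text{for all }k<n\text{ and all solutions }p\text{ of }(\Sigma_k).\tag{10}$$

As $p_k\ne0$, each quadratic in (8) has two simple zeros. Apply Lemma 3 with each $n'\le n$ in place of $n$. By (3), the enlarged data are complete for small $\varepsilon$, and Lemma 3 accounts for all their solutions.

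**PROPOSITION 2** *For all $m,n\ge1$ the following hold.*

*(i) There are positive complete data such that, for each $k\le n$, the solutions of $(\Sigma_k)$ are real and have pairwise distinct coordinates $p_k$.*

*(ii) For each odd $\nu$ with $1\le\nu\le N(m,n)$ there are positive complete data for which $(\Sigma_n)$ has exactly $\nu$ real solutions.*

*Proof.* We use induction on $m$. For $m=1$ take $\theta_1=a_{1i}=1$. The system $(\Sigma_k)$ is $p/\langle p,p\rangle=\mathbf 1$. Its only solution is $p=\mathbf 1/k$, where the Jacobian is a nonzero multiple of a reflection.

For the step in (i), start from data satisfying (i) and choose $c_k>0$ so that $4c_kp_k^2<c_{k+1}$ throughout (10). All zeros in (8) are real, and so are all new solutions. Compare their last coordinates by (9). Different values of $k$ give different orders in $\varepsilon$. For $k=n$ the limits are distinct by hypothesis. For a fixed $k<n$ the numbers $p_k$ are positive and distinct, so no two polynomials $P_{k,p}$ share a zero, and the leading coefficients in (9) are distinct. The same argument applies to each $n'\le n$.

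For the step in (ii), let $\nu\le N(m+1,n)$ be odd. If $\nu\le N(m,n)$, start from complete data with $\nu$ real solutions. Choose $c_k>0$ with $4c_k|p_k|^2>c_{k+1}$ throughout (10). Only triples with $k=n$ can then be real, and exactly $\nu$ of them are.

Otherwise $\nu=N(m,n)+2r$ with $r\le\sum_{k<n}N(m,k)$, by (3). Start from the data in (i). The numbers $p_k^2$ are distinct for each $k$, and the ratios $c_{k+1}/c_k>0$ can be chosen independently. We can therefore arrange that (10) holds and that exactly $r$ of the quadratics have real zeros. This gives $\nu$ real solutions. ∎

Normalizing $\Theta=1$ and combining Lemmas 1 and 2 with Propositions 1 and 2, we arrive at the first main result.

**THEOREM 1** *Let $m,n\ge2$. A market has at most $N(m,n)$ regular interior solutions. For each odd $\nu$ with $1\le\nu\le N(m,n)$, including $\nu=N(m,n)$, there is a separable market with equal budgets that has exactly $\nu$ solutions, all regular and interior.*

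**REMARK** The same maximum holds for exchange economies with these objectives, in which trader $j$ has income $\langle\pi,w_j\rangle$, and prices and regularity are taken modulo scaling. The interior excess demand is (4) with $e_j=b_j-w_j$, so Proposition 1 applies. The objectives (6) with the identical endowments $w_j=\mathbf 1$ attain the bound.

## 5. Explicit solutions

Let $m,n\ge2$ and $N=N(m,n)$. We keep the $Q_j$ diagonal and allow all parameters $(a,e)=(a_{ji},e_{ji})\in\mathbb C^{2mn}$. Let $\mathcal U$ be the set of parameters such that $\lambda_i=\sum_je_{ji}\ne0$ for all $i$, and $Z$ has $N$ simple roots, each with $\langle e_j,\pi\rangle\ne0$ for all $j$.

Complete data give points of $\mathcal U$. The set $\mathcal U$ is constructible and open in the usual topology, hence Zariski open and connected. By Proposition 1 the roots form an $N$-sheeted covering of $\mathcal U$. Its *monodromy group* consists of the permutations of the roots induced by loops in $\mathcal U$.

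**PROPOSITION 3** *The monodromy group is the symmetric group $\mathfrak S_N$.*

*Proof.* It suffices to show that the group contains a transposition and is doubly transitive.

*A transposition.* Take positive complete data with $m-1$ traders and total weight $\Theta$. The only solution of $(\Sigma_1)$ is $p_1=\Theta$. Add a trader as in (7). Fix $c_2,\dots,c_n$ so that (10) holds for $k\ge2$, and let $c_1$ run once around a small circle centred at $c_2/(4\Theta^2)$.

The two zeros of $P_{1,p}$ are interchanged, while the other polynomials (8) do not change. For small $\varepsilon$, Lemma 3 gives a loop in $\mathcal U$ that interchanges two roots and fixes the others.

*Double transitivity.* Let $\mathcal J$ be the space of ordered pairs of distinct roots over $\mathcal U$. It is a complex manifold of pure dimension $2mn$, and we must show that it is connected.

To a root attach $\alpha_j=\langle e_j,\pi\rangle/q_j(\pi)$ and the matrix $X_{ji}=\alpha_jp_i$. Since $p_i\sum_ja_{ji}\alpha_j=\lambda_i$, all $p_i$ are nonzero and $[\alpha]$ determines $[\pi]$. Hence $X$ lies in the torus $T$ of rank one matrices without zero entries, which has dimension $m+n-1$. A pair of distinct roots gives a point of

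$$\mathcal T=\{(X,X')\in T^2:[\pi]\ne[\pi'],\ [\alpha]\ne[\alpha']\}.$$

The equations for a root are

$$\sum_j(e_{ji}-a_{ji}X_{ji})=0\quad(i\le n),\qquad\sum_ip_i(e_{ji}-a_{ji}X_{ji})=0\quad(j\le m).\tag{11}$$

Let $\mathcal I\subset\mathcal T\times\mathbb C^{2mn}$ be defined by (11) for both $X$ and $X'$. Then $\mathcal J$ is a Zariski open subset of $\mathcal I$.

For fixed $X$, equations (11) are linear in $(a,e)$. Their linear combinations are

$$\sum_{j,i}y_{ji}(e_{ji}-a_{ji}X_{ji}),\qquad y_{ji}=p_i(u_j+v_i),$$

so their rank is $m+n-1$. A linear relation between the systems for $X$ and $X'$ is given by such a matrix $y$ with $y_{ji}(X_{ji}-X'_{ji})=0$ for all $j,i$.

Let $\Gamma$ be the bipartite graph joining row $j$ to column $i$ when $X_{ji}\ne X'_{ji}$. In a relation, $u_j=-v_i$ along each edge. If $\Gamma$ has $\kappa$ components, the space of relations therefore has dimension at most $\kappa-1$.

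Label row $j$ by $\alpha_j/\alpha'_j$ and column $i$ by $p'_i/p_i$. A row and a column are adjacent exactly when their labels differ. On $\mathcal T$ each side carries at least two labels, so no vertex is isolated. If some label occurs on one side only, a vertex carrying it is adjacent to the whole other side, and $\Gamma$ is connected. If the two sides carry the same three or more labels, any two rows have a common neighbour, and $\Gamma$ is again connected. In the remaining case the sides carry the same two labels, and $\kappa=2$.

In that case $X'$ is determined by $X$, the ratio of the two labels, and finitely many choices. Such pairs form a set of dimension at most $m+n$. The part of $\mathcal I$ above them has dimension at most

$$(m+n)+\big(2mn-2(m+n-1)+1\big)=2mn+3-m-n<2mn.$$

The pairs with connected $\Gamma$ form a Zariski open subset of $T^2$. Above it $\mathcal I$ is a vector bundle, hence irreducible. Its intersection with $\mathcal J$ is connected, and is dense in $\mathcal J$ by the last estimate. Thus $\mathcal J$ is connected. ∎

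Two classical facts are needed. First, the monodromy group equals the Galois group of the generic roots over $\mathbb C(a,e)$ (Harris, 1979). Second, by Hilbert's irreducibility theorem, a separable polynomial over $\mathbb Q(d_1,\dots,d_s)$ keeps its Galois group under specialization at a set of rational points that is dense in $\mathbb R^s$ (Serre, 1992, Chapter 3).

**THEOREM 2** *Let $m,n\ge2$. Among the separable markets there is a dense set of markets with rational data that have the following property: at every interior solution, $p_2/p_1$ is an algebraic number of degree $N=N(m,n)$ whose minimal polynomial has Galois group $\mathfrak S_N$. Some of these markets have $N$ interior solutions. If $(m,n)\ne(2,2)$, no interior solution of any of them is expressible by radicals.*

*Proof.* Let $r_1,\dots,r_N$ be the values of $p_2/p_1$ at the roots, regarded as local functions on $\mathcal U$. If two of them coincided identically, then by Proposition 3 all of them would coincide throughout $\mathcal U$. This contradicts (9), where the ratio tends to zero for $k=1$ but not for $k=n$.

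Hence $f(t)=\prod_\nu(t-r_\nu)$ is separable. Its coefficients lie in $\mathbb Q(a,e)$, because the equations are defined over $\mathbb Q$. Its Galois group is $\mathfrak S_N$ over $\mathbb C(a,e)$, and therefore over $\mathbb Q(a,e)$.

The passage from separable data $(C_j,D_j,B_j,S)$ to $(a,e,B_j,S)$ is birational over $\mathbb Q$. So $f$ has the same group over the field of rational functions of the data. Hilbert's theorem gives a dense set of rational markets with $(a,e)\in\mathcal U$ at which the group is still $\mathfrak S_N$. By Lemma 1, each interior solution gives a zero of the specialized polynomial.

This dense set meets the open set of markets with $N$ regular interior solutions, which is nonempty by Theorem 1. Finally, $N\ge5$ unless $m=n=2$, and then $\mathfrak S_N$ is not solvable. ∎

## 6. Boundary solutions

Let $E(m,n)$ be the supremum, over all markets, of the number of isolated solutions of (P).

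We use the following consequence of the bound of Basu, Pollack and Roy (2005). Given at most $s$ real polynomials of degree at most $d$ on $\mathbb R^n$, where $s\ge n$, partition $\mathbb R^n$ according to their signs. The parts have at most $(22ds/n)^n$ connected components in total.

**PROPOSITION 4** *For $m,n\ge2$,*

$$E(m,n)\le(132m^2)^n\min\big\{2^{m(n+1)},\,(176m2^n)^n\big\}.$$

*Proof.* Omit the trader's index. If his demand has support $I$, then $x_I=C_{II}^{-1}(D_I-\alpha\pi_I)$, where

$$\alpha=0\qquad\text{or}\qquad\alpha=\frac{\langle C_{II}^{-1}D_I,\pi_I\rangle-B}{\langle C_{II}^{-1}\pi_I,\pi_I\rangle},$$

and in the second case the denominator is positive. There are thus at most $2^{n+1}$ formulas for each trader. Whether a formula is defined and satisfies the Kuhn–Tucker conditions at $\pi$ is decided by the signs of at most $n+2\le2n$ polynomials of degree at most two.

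Call a choice of one formula per trader a profile. There are at most $2^{m(n+1)}$ profiles. By the quoted bound, $(176m2^n)^n$ profiles also suffice to have a valid one at every $\pi\in\mathbb R^n_+$.

Fix a profile. To the polynomials deciding its validity, add the $p_i$ and the numerators of the $n$ excess demands. We get at most $3mn$ polynomials of degree at most $2m$. If the profile is valid at a solution, every point with the same signs is a solution. An isolated solution is therefore a connected component of its part, and the profile accounts for at most $(132m^2)^n$ of them. ∎

For the lower bound, free goods will be used to make a marginal utility oscillate. The construction doubles the number of oscillations by reflection, an idea used for polyhedra by Ben-Tal and Nemirovski (2001). Parametric quadratic programs with exponentially many pieces are also known (Gärtner, Jaggi and Maria, 2012). Here we need, in addition, exponentially many crossings of a single line.

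**LEMMA 4** *For each $k\ge0$ there is a quadratic polynomial $W(s,y)$ on $\mathbb R\times\mathbb R^{2k+1}$ with positive definite Hessian such that $g(s)=\min_{y\ge0}W(s,y)$ has the following property. The function $h(s)=g'(s)-s$ is continuous, has finitely many affine pieces, and takes nonzero values of alternating signs at $2^k+2$ points.*

*Proof.* For $k=0$ take $W=\frac14s^2+s+\frac12(y-s)^2$. Then $h(s)=1-|s|/2$.

Suppose $g$ has been constructed for $k$. Choose a zero $s^*$ of $h$ between the first two alternation points, and replace $g(s)$ by $g(s+s^*)-s^*s$. Now $g'(0)=0$, the function $g$ increases on $\mathbb R_+$, and $h$ alternates at $2^k+1$ positive points. The function $G(w)=g(|w|)$ is convex and continuously differentiable. The odd function $G'(w)-w$ alternates at $2^{k+1}+2$ points. Define

$$\tilde g(s)=\tfrac14s^2+\min_{u,v\ge0}\big\{\tfrac12(u-v-s)^2+g(u+v)\big\}=\tfrac14s^2+\min_{w\in\mathbb R}\big\{\tfrac12(w-s)^2+G(w)\big\}.$$

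The first expression has the required form, with two more nonnegative variables and a positive definite Hessian. In the second, the minimizer satisfies $s=w+G'(w)$, which is an increasing piecewise affine change of variable. Since $\tilde g'(s)=s/2+G'(w)$, we get

$$\tilde g'(s)-s=\tfrac12\big(G'(w)-w\big),$$

and the alternation is preserved. ∎

**PROPOSITION 5** *If $r\ge1$, $k\ge0$, $2r\le m$ and $2r+2k+2\le n$, then $E(m,n)\ge(2^k+1)^r$.*

*Proof. Step 1.* Start from two traders and two goods, with $B_1=B_2=1$, $S=[2,2]$, $a=3+2\sqrt2$ and

$$V_1=\tfrac1{2a}(x_1-\tfrac32)^2+\tfrac12(x_2-\tfrac32)^2,\qquad V_2=\tfrac12(x_1-\tfrac32)^2+\tfrac1{2a}(x_2-\tfrac32)^2.$$

This is the symmetric example of Toda and Walsh (2017) at its threshold of multiplicity. At prices $\pi(t)=[t,1]/(1+t)$ with $t$ near $1$, the second trader's demand is given by (2). It leaves the bundle

$$z(t)=\tfrac12\mathbf 1+\frac{1+t}{2(t^2+a)}[t,a],$$

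which costs $1$ and satisfies $0<z(t)<\frac32\mathbf 1$. We have $z_1'(1)>0$. Using $a+1/a=6$, we find

$$\psi(t):=(\partial_1V_1-t\,\partial_2V_1)(z(t))=\frac{(t-1)^3}{t^2+a}.$$

*Step 2.* Let $\xi=z_1(1)$ and take $g,h$ from Lemma 4. For small $\delta>0$, replace the first term of $V_1$ by

$$U(x_1)=\frac{\delta^2}{a}\,g\Big(\frac{x_1-\xi}{\delta}\Big)+\frac{\xi-3/2}{a}\,x_1.$$

Then $\psi$ is replaced by

$$\Psi(t)=\psi(t)+\frac\delta a\,h\Big(\frac{z_1(t)-\xi}{\delta}\Big).$$

At the values of $t$ corresponding to the alternation points of $h$, we have $\psi=O(\delta^3)$. So $\Psi$ has at least $2^k+1$ zeros near $1$. At each of them the gradient of the new objective at $z(t)$ is a negative multiple of $\pi(t)$, and $\pi(t)$ is a solution of the modified problem.

These solutions are isolated. Indeed, at any nearby solution prices and bundles are positive and both budgets are exhausted, so it has the form $\pi(t)$ with $\Psi(t)=0$. The function $\Psi$ has finitely many rational pieces. If one vanished identically, $\psi$ would be an affine function of $z_1$. This is impossible, since $\psi'(1)=0\ne z_1'(1)$ and $\psi$ is not constant.

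*Step 3.* Take $r$ copies of this pair of traders on disjoint pairs of goods. In each copy, replace $g$ by the polynomial $W$, whose variables $y$ are now the trader's amounts of $2k+1$ further goods. The same further goods serve all copies. Reserve good $n$, and write $x=(x',x_n)$.

To each objective add $x_i^2/2$ for every good $i<n$ that it does not yet involve. Give any remaining traders the objective $\frac12\langle x',x'\rangle$ and budget $1$. We obtain strictly convex quadratics $\tilde V_j(x')$. Finally set

$$V_j(x)=\tilde V_j(x')+\tfrac12\big(\sigma(x)-K\big)^2.$$

Choose $K$ so large that $D_j\ge0$, and that $\sigma(x')\le K$ whenever $\tilde V_j(x')\le\tilde V_j(0)$.

Demands are bounded independently of prices. Give each good outside the $r$ pairs a supply exceeding all possible demand, so that its price is zero at every solution. At such prices the choice $x_n=K-\sigma(x')$ removes the last term at the optimum, minimization over $y$ restores $U$, and uninvolved goods are not bought. The solution set is thus the product of $r$ copies of the set in Step 2. ∎

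**THEOREM 3** *There are absolute constants $0<\kappa_1<\kappa_2$ such that, for all $m,n\ge2$,*

$$\kappa_1\,n\big(\min\{m,n\}+\log m\big)\le\log E(m,n)\le\kappa_2\,n\big(\min\{m,n\}+\log m\big).$$

*Moreover, $E(2,n)>2^{\lfloor n/2\rfloor-2}$ for $n\ge4$.*

*Proof.* The upper bound follows from Proposition 4, and the last assertion from Proposition 5 with $r=1$.

For $n\ge8$, apply Proposition 5 with $r=\min\{\lfloor m/2\rfloor,\lfloor n/4\rfloor\}$ and $k=\lfloor n/4\rfloor-1$. For $n<8$, use $E(m,n)\ge N(m,n)\ge3$. In both cases $\log E(m,n)$ is at least an absolute positive constant times $n\min\{m,n\}$.

If $m<n^2$, this suffices, because $\log m\le2\min\{m,n\}$. If $m\ge n^2$, Theorem 1 also gives

$$E(m,n)\ge N(m,n)\ge\binom{m+n-2}{n-1}\ge(m/n)^{n-1}\ge m^{n/4}.\qquad∎$$

The best constants in Theorem 3 are not determined here.

## 7. Examples

Consider the markets (6) with three traders and two goods, so that $N=5$. By Lemma 2 their solutions correspond to the positive values $t=p_1/p_2$ satisfying

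$$\sum_{j=1}^3\theta_j\,\frac{a_{j1}t-a_{j2}}{a_{j1}t^2+a_{j2}}=0.\tag{12}$$

**A. Five solutions.** Take $\theta=(\frac14,\frac12,\frac14)$ and coefficient rows $(a,1)$, $(1,1)$, $(1,a)$. Put $w=t+1/t$ and $\mu=(a-1)^2/a$. Then (12) becomes

$$(t-1)(4w^2-\mu w+2\mu)=0.$$

If $\mu>32$, for instance if $a=34$, the quadratic has two distinct zeros $w>2$. The market then has exactly five solutions.

**B. No solution in radicals.** Take $B_j=1$, $S=[3,3]$ and

$$V_j(x)=\frac1{2j}\Big(x_1-\frac43\Big)^2+\frac12\Big(x_2-\frac43\Big)^2,\qquad j=1,2,3.$$

Equation (12) becomes

$$18t^5-11t^4+22t^3-12t^2+6t-3=0.$$

Modulo $7$ this polynomial has no linear or quadratic factor, so it is irreducible over $\mathbb Q$. Its $3$-adic Newton polygon has a side of slope $-1/3$, so the order of its Galois group is divisible by $3$. A transitive subgroup of $\mathfrak S_5$ with this property contains the alternating group. Hence no equilibrium price vector of this market is expressible by radicals.
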